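\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\title{Tight Advice Bounds for Optimal $k$-server Algorithms on Sparse and General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how much advice a deterministic $k$-server algorithm needs to serve
$n$ requests at optimal cost, in the advice-tape model with unrestricted running
time. Gupta, Kamali and L\'opez-Ortiz showed that
$O(n(\log\alpha+\log\log N))$ bits suffice on graphs with $N$ vertices and
treewidth $\alpha$. We show that $O(n\log\log N)+k$ bits suffice on \emph{every}
metric space with $N$ points. We also show that $O(n(\log\alpha+\log\log k))+k$
bits suffice on graphs of treewidth $\alpha$, whatever their size. In the other
direction, for every $k\ge64$ we construct a weighted tree with $N\le4k$ vertices
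on which every $1$-competitive algorithm needs $\Omega(n\log\log N)$ bits for long
sequences. This proves a conjecture of the same authors. It follows that for all
$k\ge64$, $N\ge4k$ and $\alpha\ge1$, the worst-case number of bits per request
needed to serve long sequences optimally, on weighted graphs with at most $N$
vertices and treewidth at most $\alpha$, is
$\Theta(\log\min\{k,\ \log N,\ \alpha+\log k\})$.
\end{abstract}

\section{Introduction}

An online algorithm must act on each request before it sees the next one.
Competitive analysis measures what this restriction costs, by comparing the
algorithm with an optimal offline solution. Advice complexity measures how much
information removes the restriction. An oracle that knows the whole input writes a
binary string on a tape, the algorithm reads from the tape as it runs, and we count
the bits that it reads.

For the $k$-server problem, the oracle can make the algorithm optimal by naming a
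server for each request. This takes $\ceil{\log k}$ bits per request.\footnote{All
logarithms are to base $2$.} Shorter advice was known to suffice on paths, trees and
graphs of small treewidth, through algorithms that rely on small separators. We show
that separators are not needed for the bound of $O(\log\log N)$ bits per request
known for these graphs: it holds on all $N$-point metrics. We also show that it
cannot be improved even on trees, and we determine how the number of servers, the
number of points and the treewidth together govern the advice.

\subsection{Preliminaries}

The metric space is the shortest-path metric $d$ of a connected graph $G=(V,E)$
with positive edge lengths and $N$ vertices. Every finite metric has this form.
There are $k$ servers, where $2\le k<N$. The graph and the initial positions of the
servers are known to the algorithm. Requests $r_1,\dots,r_n\in V$ arrive in order,
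and each must be served by placing a server on it. The cost is the total distance
travelled, and $\OPT$ denotes the least possible cost.

All algorithms are deterministic, and their running time is not restricted. An
algorithm is \emph{optimal} if, with suitable advice, its cost is $\OPT$ on every
sequence. It is \emph{$1$-competitive} if, with suitable advice, its cost is at most
$\OPT+c$, where $c$ does not depend on the sequence. An algorithm is \emph{lazy} if
it moves only when the request is uncovered, and then moves one server directly to
the request. By postponing moves, any algorithm can be made lazy at no extra cost
and with the same advice.

A tree decomposition of $G$ is a tree whose nodes are subsets of $V$, called bags.
The bags containing any one vertex must form a nonempty subtree, and the two ends
of every edge must share a bag. Its width is the largest bag size minus one, and
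the treewidth $\alpha$ of $G$ is the least possible width. We write $[m]$ for
$\{1,\dots,m\}$.

\subsection{Existing Results}

Advice complexity originates in \cite{DKP,EFKR,BKKKM}; we use the tape model of
\cite{BKKKM}. On general metrics, a series of papers \cite{EFKR,BKKK,RR} reached
competitive ratio $\ceil{\ceil{\log k}/(b-2)}$ with $b$ bits per request, for
$3\le b\le\log k$. B\"ockenhauer et al.\ \cite{BKKK} proved that optimality can
require $\Omega(\log k)$ bits per request. Their graph has size exponential in $k$.

Renault and Ros\'en \cite{RR} gave an optimal algorithm for the line with one bit
per request, and a $1$-competitive algorithm for trees with $O(\log\log N)$ bits per
request. The work closest to ours is that of Gupta, Kamali and L\'opez-Ortiz
\cite{GKL}. Their optimal algorithm for treewidth $\alpha$ reads
$O(\log\alpha+\log\log N)$ bits for each request and for each initial server. With
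$O(\log\log N)$ bits per request they obtain ratio $3$ on planar, chordal and
AT-free graphs, and ratio $15$ on unit disk graphs. They prove lower bounds of
$\Omega(n)$ bits on paths and $\Omega(n\log\alpha)$ bits for treewidth
$4\le\alpha<2k$, and they conjecture that $\Omega(n\log\log N)$ bits are needed on
trees.

Other work concerns little or no advice. Mikkelsen \cite{Mik} related sublinear
advice to randomization, and Coester and Cosson \cite{CC} obtained ratio
$O(\log^2k)$ on hierarchically separated trees with $O(\log k)$ bits in total.
Recent preprints give ratio $k$ for deterministic algorithms \cite{CKZ} and ratio
$O(\log^2k)$ for randomized ones \cite{OAI} on all metrics. These results do not
address optimal service. For online matching, which we use as a subroutine, Csaba
and Nagy-Gy\"orgy \cite{CN} determined the advice needed for optimality on the
line. We know of no earlier improvement of the treewidth bound of \cite{GKL} for
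optimal algorithms, and of no earlier superconstant lower bound per request on
trees.

\subsection{Contribution}

Our main result (Theorem~\ref{thm:general}) is an optimal algorithm for every
$N$-point metric that reads
\[
 k+n\,\bigl(4\log\log N+2\log\log k+O(1)\bigr)
\]
bits. Since $k<N$, this removes the treewidth from the bound of \cite{GKL}. It also
replaces their ratios $3$ and $15$ by exact optimality, with the same order of
advice. On general metrics of size polynomial in $k$, it lowers the advice per
request from $\log k$ to $O(\log\log k)$.

When the treewidth is small, we can remove $N$ instead: Theorem~\ref{thm:tw} gives
an optimal algorithm that reads $k+n(2\log\alpha+4\log\log k+O(1))$ bits.

The doubly logarithmic terms are necessary. For every $k\ge64$,
Theorem~\ref{thm:tree} gives a weighted tree with at most $4k$ vertices, and an
unweighted tree with $O(k^4)$ vertices, on which $1$-competitive algorithms need
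$\Omega(\log\log k)$ bits per request on long sequences. This proves the conjecture
of \cite{GKL}. Corollary~\ref{cor:all} combines the bounds into a formula that is
tight up to absolute constant factors for all $k\ge64$, $N\ge4k$ and $\alpha\ge1$.

Several ingredients are borrowed. Dual prices have been used to guide online
decisions in \cite{DH,CTT}. Our sampling step is the $\varepsilon$-net argument of
\cite{HW,CS}, and our grouping of server moves is that of interval trees
\cite{Ede}. Routing a server through a vertex named at both ends of its move is the
idea of \cite{RR,GKL}. The tree in our lower bound uses digit reversal, which is
familiar from lower bounds for search trees \cite{Wil}. Section~\ref{sec:lowtw}
adapts the construction of \cite{BKKK,GKL}.

\section{Lower Bounds}

\subsection{From Assignments to Request Sequences}

Both of our lower bounds force the algorithm to guess an assignment of servers to
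requests. We first show how to repeat such a task in a long request sequence.

Let $H$ be a connected graph with positive integer edge lengths and diameter
$\Delta$. Form $G$ by attaching new leaves, called \emph{terminals}, to vertices of
$H$ by edges of length $\Lambda=k\Delta+1$. Only terminals will be requested. A
\emph{move} takes a server from one terminal to another, so it costs between
$2\Lambda$ and $2\Lambda+\Delta$. As $2k\Delta<2\Lambda$,
\begin{equation}\label{eq:moves}
 \text{for $z\le2k$, any $z$ moves cost less than any $z+1$ moves.}
\end{equation}
The servers start on a set $X$ of $k$ terminals, called \emph{homes}.

Consider a sequence of distinct terminals in which at most $k$ are not homes. We
call those the \emph{demands}. An \emph{assignment} gives each demand a different
home. It is \emph{admissible} if no home occurs in the sequence after the demand to
which it is given. Its cost is the sum of the distances between the demands and
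their homes. A \emph{script} is such a sequence together with an admissible
assignment that is strictly cheaper than every other admissible assignment using
the same set of homes.

A \emph{guesser} is a deterministic rule that reads the sequence and names a home
as soon as each demand appears. A distribution on scripts is \emph{$\beta$-hard} if
every guesser reproduces the whole assignment with probability at most $2^{-\beta}$.

\begin{lemma}\label{lem:script}
If $G$ has a $\beta$-hard distribution on scripts, then every $1$-competitive
algorithm on $G$ reads at least $\beta n/(8k)-O(\log n)$ bits on some sequence of
length $n$. The hidden constant may depend on $G$, $k$ and the additive constant of
the algorithm.
\end{lemma}

\begin{proof}
Given a script, let $P$ consist of its demands and its unassigned homes, so that
$|P|=k$. Its \emph{epoch} consists of the sequence of the script, then three passes
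over $P$, then three passes over $X$. A pass requests each point of the set once.
We call each group of three passes a \emph{block}. An epoch has at most $8k$
requests. Concatenate the epochs of $T=\floor{n/(8k)}$ independent random scripts,
and repeat the last request until the length is $n$.

For each epoch, let $c_1$ be the cost of its assignment and $c_2$ the least cost of
moving the servers from $P$ to $X$. Following the assignments shows that
$\OPT\le\sum(c_1+c_2)$. A lazy schedule \emph{succeeds} in an epoch if it serves
each demand of the script by a move from the assigned home. Otherwise it
\emph{fails}. We claim that a lazy schedule that fails in $f$ epochs costs at least
$\sum(c_1+c_2)+f$.

Consider a block over $Z\in\{P,X\}$. Let $e_0$ and $e$ be the numbers of uncovered
points of $Z$ at its start and at its end. Call the block \emph{faulty} if $e\ge1$.
Within the block, a lazy move never increases the number of uncovered points of
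$Z$. Each pass must enter all points that are uncovered when it starts, so the
block contains at least $e_0+2e$ moves. In a faulty block, replace these by $e_0$
moves that reach $Z$ at the start of the block, and $e$ moves, made just after the
block, that restore the original positions. By \eqref{eq:moves} and integrality,
this saves at least $1$.

After all these replacements, the servers occupy $Z$ at the end of every block over
$Z$. Cut the new schedule at these moments. A part leading from $P$ to $X$ costs at
least $c_2$. Consider a part leading from $X$ to $P$, for a script with $D$ demands.
It must enter every demand, so it has at least $D$ moves. If it has more, then it
costs at least $c_1+1$ by \eqref{eq:moves}. If it has exactly $D$, then every demand
is entered once and no home is entered. As the part ends in $P$, no demand is
vacated, and the vacated homes are exactly $X\setminus P$. A vacated home cannot be
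requested later in the part. The moves therefore form an admissible assignment
using the homes $X\setminus P$. Its cost is $c_1$ if it is the assignment of the
script, and at least $c_1+1$ otherwise.

Now take an epoch in which the original schedule fails. If its block over $P$, or
the block just before the epoch, is faulty, charge the failure to the saving in
that block. No block is charged twice. Otherwise the part from $X$ to $P$ was not
modified, and it costs at least $c_1+1$. This proves the claim.

Suppose that a lazy algorithm has cost at most $\OPT+c$, with $c$ an integer, and
reads at most $b$ bits on sequences of length $n$. We may assume $T>c$. Fix one of
the $2^b$ advice strings, padded with zeros. Given the earlier epochs, the
algorithm acts as a guesser in the current one, so it succeeds there with
probability at most $2^{-\beta}$. Hence it fails at most $c$ times with probability
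at most $\binom{T}{c}2^{-\beta(T-c)}$. By the claim, every input has an advice
string for which this happens. Thus $2^bT^c2^{-\beta(T-c)}\ge1$, that is,
$b\ge\beta(T-c)-c\log T$. \qed
\end{proof}

\subsection{Tree Metrics}

We construct scripts on a tree of depth $h$ in which each demand has $h$ equally
likely homes, one branching off at each depth. Deeper candidates are closer to the
demand but were requested longer ago. The edge lengths will balance these two
effects.

Let $k\ge64$, and let $h\ge2$ be the largest integer with $(4h)^h\le k$. Put $B=4h$
and $Q=4B$. The tree $H$ is the complete $B$-ary tree of depth $h$. Its vertices at
depth $j$ are the residue classes modulo $B^j$, and the parent of a class is the
class at depth $j-1$ that contains it. We write $u_j(s)$ for the class of $s$ at
depth $j$. Edges between depths $j-1$ and $j$ have length $Q^j-Q^{j-1}$.

For each $s\in\{0,\dots,k-1\}$, attach two terminals $x_s$ and $y_s$ to $u_h(s)$.
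The homes are the $x_s$. The resulting tree has at most $2k+2B^h\le4k$ vertices. If
$p(s,g)$ is the largest $j\le h$ with $s\equiv g\pmod{B^j}$, then
\begin{equation}\label{eq:dist}
 d(x_s,y_g)=2\Lambda+2Q^h-2Q^{p(s,g)}.
\end{equation}

We generate a sequence and an assignment by moving \emph{tokens} $0,\dots,k-1$ down
$H$. Each vertex of depth less than $h$ has a \emph{slot}, which holds at most one
token. Round $t$, for $t=0,\dots,k-1$, has three steps.
\begin{enumerate}
\item For each $j<h$ such that $B^{j+1}$ divides $t$, empty all slots at depth $j$
and discard their tokens. Append $x_t$ to the sequence, and set $g_0=t$.
\item For $j=0,\dots,h-1$, put $g_j$ in the slot of $u_j(g_j)$. If that slot was
empty, stop the round and call it \emph{idle}. Otherwise let $g_{j+1}$ be the token
that was displaced.
\item If the round was not stopped, call it \emph{active}. Append the demand
$y_{g_h}$. Draw $J$ uniformly from $\{0,\dots,h-1\}$, assign the home $x_{g_J}$ to
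this demand, and remove $g_J$ from its slot. The tokens $g_J$ and $g_h$ take no
further part.
\end{enumerate}
We say that the round \emph{brings} $g_j$ to depth $j$. A token is brought to depths
$0,1,2,\dots$ in strictly increasing rounds, until it leaves the process. So the
tokens $g_0,\dots,g_h$ of an active round are distinct, no demand is repeated, and
no home is assigned twice. Since $g_J\le t$, the assignment is admissible.

\begin{lemma}\label{lem:active}
At least $k/4$ rounds are active. In an active round $t$, for $0\le j\le h$,
\begin{equation}\label{eq:digits}
 g_j\equiv g_h\pmod{B^j}\qquad\text{and}\qquad
 \floor{g_j/B^j}=\floor{t/B^j}.
\end{equation}
\end{lemma}

\begin{proof}
Every idle round fills an empty slot. Step~1, including its execution in round $0$,
empties a slot at most
\[
 \sum_{j<h}B^j\ceil{k/B^{j+1}}\le 2hk/B=k/2
\]
times in all. Step~3 empties one slot per active round. If $A$ rounds are active,
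then $k-A\le k/2+A$, so $A\ge k/4$.

A token $s$ only occupies slots of vertices $u_j(s)$. Hence
$g_{j+1}\equiv g_j\pmod{B^j}$, which gives the congruences. We prove the second
statement by induction on $j$, for every round $t$ that defines $g_j$. It is clear
for $j=0$. The token $s=g_{j+1}$ was brought to depth $j$ in a round $t'<t$, so
$\floor{s/B^j}=\floor{t'/B^j}$. Its slot was not emptied in between, so
$\floor{t'/B^{j+1}}=\floor{t/B^{j+1}}$. These equalities give
$\floor{s/B^{j+1}}=\floor{t/B^{j+1}}$. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Every outcome of the process is a script.
\end{lemma}

\begin{proof}
Call a token \emph{used} if its home is assigned. For a used token $s$, let $t_s$ be
the round in which this happens and $J_s$ the value drawn in that round. An
admissible assignment with the same homes is a bijection from used tokens to active
rounds that sends each $s$ to a round $t\ge s$.

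Fix a used token $s$ and an active round $t\ge s$, with tokens $g_0,\dots,g_h$. Let
$p=p(s,g_h)$, and let $\theta\ge0$ be the least integer with
$\floor{s/B^\theta}=\floor{t/B^\theta}$. We claim:
\begin{enumerate}
\item[(a)] if $t=t_s$, then $p=J_s\ge\theta$;
\item[(b)] if $t\ne t_s$, then $p<J_s$ or $p<\theta$.
\end{enumerate}
Suppose that $p\ge J_s$ and $p\ge\theta$. By \eqref{eq:digits}, $s$ and $g_p$ have
the same remainder and the same quotient on division by $B^p$, so $s=g_p$. But $s$
is never brought below depth $J_s$, and it is brought to depth $J_s$ only in round
$t_s$. Hence $p=J_s$ and $t=t_s$. This proves (b). If $t=t_s$, then $s=g_{J_s}$, and
\eqref{eq:digits} gives $p\ge J_s\ge\theta$. The same argument then proves (a).

For an integer $z=\sum_i z_iB^i$ written in base $B$, let $\Phi(z)=2\sum_i z_iQ^i$.
The lowest $j$ digits contribute at most $2(B-1)(Q^j-1)/(Q-1)<Q^j/2$ to $\Phi$. The
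digits of $s$ and $t$ agree from position $\theta$ on. If $\theta\ge1$, then $t$ has
the larger digit in position $\theta-1$. Consequently
\begin{equation}\label{eq:phi}
 0\le\Phi(t)-\Phi(s)<Q^\theta/2,\qquad\text{and}\qquad
 \Phi(t)-\Phi(s)>Q^{\theta-1}\ \text{ if }\theta\ge1.
\end{equation}
Define
\[
 \mathrm{gain}(s,t)=Q^{p}-Q^{J_s}/2-\bigl(\Phi(t)-\Phi(s)\bigr).
\]
If $t=t_s$, the gain is positive by (a) and \eqref{eq:phi}. If $t\ne t_s$, it is
negative by (b) and \eqref{eq:phi}: either $Q^p<Q^{J_s}/2$, or
$Q^p\le Q^{\theta-1}<\Phi(t)-\Phi(s)$. So $s\mapsto t_s$ is the unique admissible
bijection of maximum total gain. The terms of the gain other than $Q^p$ have the
same sum for every bijection. By \eqref{eq:dist}, $s\mapsto t_s$ is therefore the
unique one of minimum cost. \qed
\end{proof}

\begin{theorem}\label{thm:tree}
For every $k\ge64$ there are a weighted tree with at most $4k$ vertices and an
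initial placement of $k$ servers such that every $1$-competitive algorithm reads at
least $\frac{n}{128}\log\log k-O(\log n)$ bits on some sequence of length $n$. The
hidden constant may depend on $k$ and on the additive constant of the algorithm.
The same bound holds on an unweighted tree with $O(k^4)$ vertices.
\end{theorem}

\begin{proof}
In an active round, the earlier draws determine the sequence up to and including
the new demand. The assigned home is then uniform among $h$ distinct homes. By
Lemmas~\ref{lem:active} and~\ref{lem:rigid}, the process gives a
$(\frac k4\log h)$-hard distribution on scripts. Lemma~\ref{lem:script} yields the
bound $\frac{n}{32}\log h-O(\log n)$. By the maximality of $h$, we have
$\log k<(h+1)\log(4h+4)\le h^4$, so $\log h\ge\frac14\log\log k$.

We have $\Delta\le2Q^h=2\cdot4^hB^h\le2k^2$, so all edge lengths are integers of
size $O(k^3)$. Subdividing the edges gives an unweighted tree with $O(k^4)$
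vertices. The distances between terminals do not change, and lazy algorithms use
only these distances. \qed
\end{proof}

\subsection{Metrics with Small Treewidth}\label{sec:lowtw}

The next bound is essentially that of \cite{BKKK,GKL}, and it uses their nested
sets. We include a proof because we need it for all $k$, for $1$-competitive
algorithms, and with an explicit bound on the size of the graph.

\begin{theorem}\label{thm:lowtw}
For integers $2\le\gamma\le k$, there are a weighted graph with at most
$k2^{\gamma+1}$ vertices and treewidth at most $\gamma$, and an initial placement of
$k$ servers, such that every $1$-competitive algorithm reads at least
$\frac{n}{32}\log\gamma-O(\log n)$ bits on some sequence of length $n$. The hidden
constant is as in Lemma~\ref{lem:script}.
\end{theorem}

\begin{proof}
Take $q=\floor{k/\gamma}$ copies of the incidence graph between the elements of
$[\gamma]$ and its nonempty subsets. Join the copies in a chain by single edges
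between elements, and give all edges length $1$. This is $H$. Attach one terminal to
every vertex, and $k-q\gamma$ extra terminals anywhere. The homes are the extra
terminals and the terminals of the elements. There are at most
$2k+2q2^\gamma\le k2^{\gamma+1}$ vertices. Each copy has a tree decomposition whose
bags consist of all its elements and one subset. The remaining edges are bridges,
so the treewidth is at most $\gamma$.

For each copy in turn, draw a uniformly random ordering $e_1,\dots,e_\gamma$ of its
elements. List the terminals of the sets $S_i=\{e_i,\dots,e_\gamma\}$ for
$i=1,\dots,\gamma$, and assign the home of $e_i$ to $S_i$. Each assigned pair is at
distance $2\Lambda+1$. An assignment with the same homes is equally cheap only if it
gives each set one of its own elements, and the nesting allows only one way to do
so. Hence this is a script.

When $S_i$ appears, $e_i$ is uniform in $S_i$. A guesser is therefore right with
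probability at most $(\gamma!)^{-q}$. Since $q\ge k/(2\gamma)$ and
$\gamma!\ge\gamma^{\gamma/2}$, the distribution is $(\frac k4\log\gamma)$-hard.
Apply Lemma~\ref{lem:script}. \qed
\end{proof}

\section{Upper Bounds}

\subsection{Reduction to Online Matching}

In \emph{online matching}, \emph{sources} $s_1,\dots,s_m\in V$ are given in advance,
and \emph{sinks} $v_1,\dots,v_m\in V$ arrive one at a time. Points may repeat. Each
sink must be matched on arrival to an unmatched source, at a cost equal to their
distance. We say that a matching algorithm has \emph{rate} $f$ if, on every instance
with $m\le k$, it produces a minimum-cost perfect matching and reads at most $fm$
bits of advice.

\begin{lemma}\label{lem:reduce}
If a metric has a matching algorithm of rate $f$, then it has an optimal $k$-server
algorithm that reads at most $k+n(f+2\log\log k+O(1))$ bits.
\end{lemma}

\begin{proof}
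Fix an optimal lazy schedule, and for each request fix a server that serves it. The
\emph{trip} ending at time $j$ leads to $r_j$ from the previous request $r_i$ served
by the same server. If there is none, it leads from the initial position of that
server, and we set $i=0$. There are $n$ trips, and their lengths sum to $\OPT$.

The \emph{pivot} of the trip is the integer in $\{i+1,\dots,j\}$ that is divisible
by the highest power of two. If this power is $2^\ell$, we call $\ell$ the
\emph{level} of the trip. The pivot is the only multiple of $2^\ell$ in this range.
It can therefore be computed from $\ell$ and $i$, and also from $\ell$ and $j$.
Trips with the same pivot $p$ form a \emph{batch}. A batch has at most $k$ trips,
since the ranges of the trips of one server are disjoint. All its trips start
before time $p$ and end at time $p$ or later. We regard the batch as a matching
instance, with the starts as sources and the ends as sinks.

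The algorithm reads one bit for each initial position, and one bit after serving
each request. The bit says whether a trip starts there. If so, the algorithm reads
the level of the trip and reserves the server standing there as a source of the
corresponding batch. When a request arrives, the algorithm reads the level of the
trip that ends there, and so finds its batch. All sources of this batch are already
known. The algorithm passes the request to the copy of the matching algorithm that
handles the batch, and moves the server reserved for the source that is returned.
The oracle writes all bits in the order in which they are read.

A reserved server stays in place until its source is matched, so the algorithm is
well defined. In each batch it pays the cost of a minimum matching, which is at
most the total length of the trips of the batch. Hence it is optimal.

It remains to encode the levels. Let $K=\ceil{\log k}+1$ and write $\ell=qK+r$ with
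$0\le r<K$. Encode $r$ with $\ceil{\log K}$ bits, and $q$ in unary with $q+1$ bits.
For $z\ge1$, a trip with $q\ge z$ has a pivot in $[n]$ that is divisible by
$2^{zK}$. There are at most $kn/2^{zK}\le n/2^z$ such trips, so the values of $q$
sum to at most $n$. Each level is written twice. The total advice is at most
$k+n+2n(\ceil{\log K}+2)+fn$ bits. \qed
\end{proof}

\subsection{Graphs with Small Treewidth}

The algorithm of \cite{GKL} balances one tree decomposition with respect to all $N$
vertices. Within a batch, we can balance it with respect to the at most $k$
sources. We use the following standard fact (see \cite[Lemma~7]{GKL}). If bags $X$
and $Y$ contain $x$ and $y$, then every bag on the tree path from $X$ to $Y$ meets
every shortest path from $x$ to $y$.

\begin{lemma}\label{lem:twmatch}
A graph of treewidth $\alpha$ has a matching algorithm of rate
$2\log\alpha+2\log\log k+O(1)$.
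\end{lemma}

\begin{proof}
Fix a tree decomposition of width $\alpha$, an order within each bag, and a bag
$X_v$ containing each vertex $v$. The weight of a bag $X$ is the number of indices
$i$ with $X_{s_i}=X$. We define \emph{pieces} recursively, starting with the whole
tree at depth $0$. In each piece choose a \emph{center}, a bag whose removal leaves
components of at most half the weight of the piece. The components of positive
weight are pieces of the next depth. Pieces of equal depth are disjoint, and depths
are at most $\log m$. The algorithm can compute all this from the sources.

Let $(s,v)$ be a pair in a fixed minimum matching. Take the deepest piece that
contains both $X_s$ and $X_v$. Its center lies on the path between them, since
otherwise both would lie in one component of positive weight. So the center
contains a vertex $z$ with $d(s,v)=d(s,z)+d(z,v)$. We call $z$ the \emph{portal} of
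both $s$ and $v$. Given either $s$ or $v$, the portal is determined by the depth of
the piece and the position of $z$ in the center. These take
$\log\log k+\log\alpha+O(1)$ bits.

The algorithm first reads the portals of all sources. It then reads the portal of
each arriving sink and matches the sink to any unmatched source with the same
portal. Such a source exists, as each portal has equally many sources and sinks. By
the triangle inequality, the cost is at most the sum of the distances from all
sources and sinks to their portals. That sum is the minimum cost. \qed
\end{proof}

Combining this with Lemma~\ref{lem:reduce}, we obtain a bound that does not involve
$N$.

\begin{theorem}\label{thm:tw}
On every weighted graph of treewidth $\alpha$, there is an optimal $k$-server
algorithm that reads at most $k+n(2\log\alpha+4\log\log k+O(1))$ bits on sequences
of length $n$.
\end{theorem}

\subsection{General Metrics}

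We now give a matching algorithm of rate $O(\log\log N)$ for an arbitrary metric. A
minimum matching is described by a price on each source, such that every sink takes
its cheapest source. Sending all prices would be too expensive. We send information
about the prices of a small sample only. From it the algorithm builds, for every
possible sink, a list of $O(\log^4N)$ sources. Nearly all actual sinks find their
partner on their list.

Fix the sources $s_1,\dots,s_m$, where $m\le k<N$. Let $W=[m]\times V$ be the set of
\emph{types}. The $j$th sink has type $w_j=(j,v_j)$. Put
\[
 \lambda=\ceil{2\log N}\qquad\text{and}\qquad L=2\lambda^2,
\]
so that $m\le|W|<N^2\le2^\lambda$. To break ties, define
\[
 \tilde d\bigl(i,(j,v)\bigr)=d(s_i,v)+\eta\,2^{(i-1)m+j}.
\]
Here $\eta>0$ is fixed so that $\eta2^{k^2+1}$ is smaller than every positive
difference between two sums of at most $k$ distances. The algorithm knows $\tilde d$
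before any sink arrives. Different matchings receive different perturbations, each
of total less than $\eta2^{k^2+1}$. So there is a unique minimum perfect matching
for $\tilde d$, and it is also minimum for $d$. Let $\pi(j)$ be the index of the
source that it gives to the $j$th sink.

The first lemma is a strict form of linear programming duality.

\begin{lemma}\label{lem:prices}
There are real prices $a_1,\dots,a_m$ such that, for all $j$ and all $i\ne\pi(j)$,
\[
 a_{\pi(j)}+\tilde d(\pi(j),w_j)<a_i+\tilde d(i,w_j).
\]
\end{lemma}

\begin{proof}
Form a complete digraph on $[m]$ in which the arc from $i$ to $\pi(j)\ne i$ has
length $\tilde d(i,w_j)-\tilde d(\pi(j),w_j)$. The length of a simple cycle is the
change in cost caused by rematching along it. This is positive, as $\pi$ is the
unique minimum. Subtract from every arc a number $\varepsilon>0$ so small that all
cycles remain positive, and let $a_i$ be the distance from $1$ to $i$. Then
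$a_{\pi(j)}\le a_i+\tilde d(i,w_j)-\tilde d(\pi(j),w_j)-\varepsilon$. \qed
\end{proof}

Fix such prices. For a nonempty set $R\subseteq[m]$, define
\[
 \varphi(w)=\min_{p\in R}\bigl(a_p+\tilde d(p,w)\bigr),\qquad
 C_i=\{w\in W: a_i+\tilde d(i,w)<\varphi(w)\}.
\]
Thus $C_i$ is the set of types for which source $i$ beats every source in $R$. By
Lemma~\ref{lem:prices},
\begin{equation}\label{eq:own}
 w_j\in C_{\pi(j)}\qquad\text{whenever }\pi(j)\notin R.
\end{equation}
Let $\prec_i$ order $W$ by decreasing value of $\varphi(w)-\tilde d(i,w)$, with ties
broken by a fixed order of $W$. The set $C_i$ is an initial segment of $\prec_i$.
The order itself depends only on the prices in $R$. The price $a_i$ only decides
where the segment ends.

\begin{lemma}\label{lem:sample}
If $m>L$, there is a nonempty set $R$ with $|R|\le m/\lambda$ such that every type
lies in at most $L$ of the sets $C_i$. For any nonempty $R$ with
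$|R|\le m/\lambda$, the orders $\prec_1,\dots,\prec_m$ can be communicated with $5m$
bits.
\end{lemma}

\begin{proof}
Draw $\floor{m/\lambda}\ge m/(2\lambda)$ indices independently and uniformly, and
let $R$ be the set of those drawn. For each type $w$, fix $L$ indices with the
smallest values of $a_i+\tilde d(i,w)$. The probability that $R$ misses them all is
at most $(1-L/m)^{m/(2\lambda)}\le e^{-\lambda}<1/|W|$. So some $R$ contains one of
these indices for every $w$. For this $R$, we can have $w\in C_i$ only if $i$ is one
of the $L$ indices fixed for $w$.

To communicate the orders, first send $R$ with $m$ bits. Then consider the affine
functions of $z\in\mathbb{R}^R$ given by
\[
 \bigl(z_p+\tilde d(p,w)-\tilde d(i,w)\bigr)
 -\bigl(z_q+\tilde d(q,w')-\tilde d(i,w')\bigr),
\]
for $p,q\in R$, $i\in[m]$ and $w,w'\in W$. The algorithm knows these functions, and
there are at most $m^3|W|^2<N^7$ of them. Their signs at $z=(a_p)_{p\in R}$
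determine all the orders. Indeed, the functions with $w=w'$ identify a minimizer in
the definition of each $\varphi(w)$. Given these minimizers, every comparison in
$\prec_i$ is decided by one further sign.

Let $S(M,\rho)$ be the largest number of sign vectors in $\{-,0,+\}^M$ that $M$
affine functions on $\mathbb{R}^\rho$ can attain. The points with a given sign
vector form a convex set. A new function splits such a set into at most three
parts, and it can split it only if its zero set is a hyperplane meeting the set.
Hence $S(M,\rho)\le S(M-1,\rho)+2S(M-1,\rho-1)$, and induction gives
$S(M,\rho)\le(2M+1)^\rho$. In our case there are at most
$(2N^7)^{|R|}\le2^{4\lambda|R|}\le2^{4m}$ attainable sign vectors. The algorithm can
enumerate them, so $4m$ bits identify the right one. \qed
\end{proof}

The algorithm now knows the orders, but it does not know where the segments $C_i$
end. The next lemma shows that their small overlap makes up for this.

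\begin{lemma}\label{lem:lists}
Given linear orders $\prec_1,\dots,\prec_m$ on a set $W$ with $|W|<2^\lambda$, one
can construct lists $A(w)\subseteq[m]$, for $w\in W$, of size at most $2L\lambda^2$
with the following property. Let $C_1,\dots,C_m$ be any initial segments of the
respective orders such that each $w$ lies in at most $L$ of them. Then all but at
most $m/\lambda$ indices $i$ satisfy $i\in A(w)$ for every $w\in C_i$.
\end{lemma}

\begin{proof}
We work in stages, starting with $U_1=W$. In stage $t$, with $U_t\ne\emptyset$, let
$F_i^t$ consist of the first $\floor{L\lambda^2|U_t|/m}$ elements of $U_t$ under
$\prec_i$, or all of $U_t$ if it has fewer. Let $U_{t+1}$ be the set of elements of
$U_t$ that lie in more than $2L\lambda^2$ of the sets $F_i^t$. For
$w\in U_t\setminus U_{t+1}$, put
\[
 A(w)=\{i: w\in F_i^t\}.
\]
These lists have the required size. Since $\sum_i|F_i^t|\le L\lambda^2|U_t|$, we have
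$|U_{t+1}|\le|U_t|/2$. So all lists are defined after at most $\lambda$ stages. The
construction uses only the orders.

Now take segments $C_i$ as in the statement. Call $i$ \emph{bad in stage $t$} if
$|C_i\cap U_t|>L\lambda^2|U_t|/m$. As $\sum_i|C_i\cap U_t|\le L|U_t|$, at most
$m/\lambda^2$ indices are bad in any one stage. So at most $m/\lambda$ are ever bad.
Suppose that $i$ is never bad. For each $t$, the set $C_i\cap U_t$ is an initial
segment of $U_t$ under $\prec_i$, and it is no longer than $F_i^t$. Hence
$C_i\cap U_t\subseteq F_i^t$. For $w\in C_i$, apply this to the stage in which
$A(w)$ is defined to get $i\in A(w)$. \qed
\end{proof}

\begin{lemma}\label{lem:genmatch}
Every metric with $N$ points has a matching algorithm of rate $4\log\lambda+11$.
\end{lemma}

\begin{proof}
If $m\le L$, the advice gives each $\pi(j)$ with $\ceil{\log m}\le2\log\lambda+2$
bits.

Otherwise the oracle chooses $R$ as in Lemma~\ref{lem:sample} and sends the orders
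with $5m$ bits. The algorithm builds the lists of Lemma~\ref{lem:lists}, each of
size at most $4\lambda^4$. When the $j$th sink arrives, one bit says whether
$\pi(j)\in A(w_j)$. If so, at most $4\log\lambda+3$ bits give the position of
$\pi(j)$ in the list. If not, $\lambda$ bits give $\pi(j)$ directly.

By \eqref{eq:own}, the second case occurs only if $\pi(j)$ belongs to $R$ or is one
of the exceptional indices of Lemma~\ref{lem:lists}. Since $\pi$ is injective, it
occurs at most $2m/\lambda$ times. The algorithm produces $\pi$ and reads at most
$5m+m+m(4\log\lambda+3)+2m$ bits. \qed
\end{proof}

Lemmas~\ref{lem:reduce} and~\ref{lem:genmatch} yield our main theorem.

\begin{theorem}\label{thm:general}
On every metric space with $N$ points, and for every $2\le k<N$, there is an optimal
$k$-server algorithm that reads at most
\[
 k+n\,\bigl(4\log\log N+2\log\log k+O(1)\bigr)=k+O(n\log\log N)
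\]
bits on sequences of length $n$. The hidden constants are absolute.
\end{theorem}

Finally, we combine the bounds. For a graph and an initial placement, define the
\emph{advice per request} as the infimum, over optimal algorithms, of
$\limsup_{n\to\infty}b(n)/n$. Here $b(n)$ is the largest number of bits read on a
sequence of length $n$.

\begin{corollary}\label{cor:all}
Let $k\ge64$, $N\ge4k$ and $\alpha\ge1$. Over all weighted graphs with at most $N$
vertices and treewidth at most $\alpha$, and all initial placements of $k$ servers,
the worst-case advice per request is
\[
 \Theta\bigl(\log\min\{k,\ \log N,\ \alpha+\log k\}\bigr),
\]
with absolute constants. The same holds with $1$-competitive algorithms in place of
optimal ones.
\end{corollary}

\begin{proof}
Let $\mu$ be the minimum in the formula; note that $\mu\ge7$. Naming a server for
each request, Theorem~\ref{thm:general} and Theorem~\ref{thm:tw} give the upper
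bounds $O(\log k)$, $O(\log\log N)$ and $O(\log(\alpha+\log k))$, respectively. The
best of the three is $O(\log\mu)$.

If $\mu\le4\log k$, then Theorem~\ref{thm:tree} gives the lower bound
$\Omega(\log\log k)=\Omega(\log\mu)$. Otherwise let $\gamma=\floor{\mu/2}$. Then
$2\le\gamma\le k$ and $\gamma\le\mu-\log k\le\alpha$. Moreover,
$k2^{\gamma+1}\le2^{3\mu/4+1}\le2^\mu\le N$. So Theorem~\ref{thm:lowtw} applies and
gives $\Omega(\log\gamma)=\Omega(\log\mu)$. \qed
\end{proof}

\section*{Concluding Remarks}

In the worst case over the number of servers, trees, planar graphs and arbitrary
metrics with $N$ points all need $\Theta(\log\log N)$ bits per request for optimal
service. For a given $k$, a bound on the treewidth lowers the order of the advice
only when $\log\log N$ is much larger than $\log\log k$.

Our bounds leave the leading constants open. We have also not addressed running
time: the decoding in Lemma~\ref{lem:sample} enumerates sign vectors. It would be
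interesting to find the best constant in Theorem~\ref{thm:general}, and to attain it
in polynomial time.

\end{document}
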